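\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\zerob}{\mathbf{0}}
\newcommand{\oneb}{\mathbf{1}}
\newcommand{\Phib}{\bm{\Phi}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\omb}{\bm{\omega}}
\newcommand{\lamb}{\bm{\lambda}}
\newcommand{\db}{\bm{d}}
\newcommand{\gb}{\bm{g}}
\newcommand{\hb}{\bm{h}}
\newcommand{\slb}{\bm{s}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\newcommand{\Eb}{\bm{E}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Yb}{\bm{Y}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
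\DeclareMathOperator{\Int}{Int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{Domain Warpings for Unrelaxable Convex Constraints\\ That Work with Any Unconstrained Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larson, Padidar, and Wild reduce optimization with unrelaxable bound constraints to a sequence of unconstrained problems solved by gradient descent. They conjecture that their domain warping has analogs for polytopes and convex sets. We show that one smooth unconstrained problem suffices, for every convex body in $\Reals^n$ and for every solver. Our merit function queries the objective only at interior points, and each of its $\eps/(Cn)$-stationary points is mapped to an $\eps$-KKT point. The derivative bounds of the warping do not depend on the body, the dimension, or $\eps$, so unconstrained evaluation complexity bounds carry over with the same order in $\eps$. For polytopes an explicit warping in $n$ variables is available, with constants that depend on the polytope. For general bodies we use $O(n\log(2n/\eps))$ variables, and we prove that, under these derivative bounds, this number is optimal up to a factor $\log\log(1/\eps)$ as $\eps\to0$.
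\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}
\min_{\yb\in\Om} f(\yb), \tag{PROB}\label{eq:PROB}
\end{equation}
in which $f$ is smooth but possibly nonconvex and $\Om\subset\Reals^n$ is convex. The constraints are unrelaxable, meaning that $f$ is unavailable outside $\Om$.

When $\Om$ is a box, Larson, Padidar, and Wild~\cite{LPW} compose $f$ with a sigmoidal \emph{domain warping}, which maps $\Reals^n$ into $\Om$. Their algorithm, AdaWarp, minimizes a sequence of such compositions with increasingly steep sigmoids. Their main result \cite[Theorem~4]{LPW} states that its limit points satisfy the Karush--Kuhn--Tucker (KKT) conditions if every subproblem is solved by gradient descent with a constant step size. Under a further assumption on the iterates, \cite[Theorem~5]{LPW} bounds the number of subproblems needed for accuracy $\eps$ by $O(\log(1/\eps))$, without counting evaluations of $f$. The authors close by conjecturing that analogous warpings exist for polytopes and convex sets.

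We pair a warping $\Phib:\Reals^N\to\Om$ with a regularizer $R:\Reals^N\to[0,\infty)$, both independent of $f$, and consider
\begin{equation}
\min_{\xb\in\Reals^N}\ \ft(\xb):=f(\Phib(\xb))+R(\xb). \tag{WPROB}\label{eq:WPROB}
\end{equation}
Our main result, Theorem~\ref{thm:main}, gives for every convex body a pair such that \emph{every} approximate stationary point of \ref{eq:WPROB} is mapped to an approximate KKT point of \ref{eq:PROB}. The two tolerances are proportional, and the smoothness of $\ft$ does not deteriorate as they shrink. Thus the box in \cite{LPW} is replaced by any convex body, gradient descent by any solver, and the sequence of subproblems by a single one. No assumption on the iterates is needed, and the total number of evaluations is bounded (Theorem~\ref{thm:complexity}).

Section~\ref{sec:merit} defines the guarantee, shows that it is impossible without $R$, and treats polytopes with $N=n$. Section~\ref{sec:entropic} treats general bodies. There we also show that the conjecture has a negative side: for general bodies $N=n$ is impossible without a polynomial loss in the tolerance, and our $N$ is nearly the smallest possible (Theorem~\ref{thm:lower}). Section~\ref{sec:related} compares the results with earlier work. Appendix~\ref{app:background} states the known facts that we use, and Appendix~\ref{app:proofs} holds the longer proofs.

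We work under three assumptions.

\begin{assumption}\label{as:unrelaxable}
The objective and its derivatives may be queried only at points of $\Om$.
\end{assumption}
\begin{assumption}\label{as:f}
The gradient $\nabla f$ is continuous on $\Om$, and $\|\nabla f\|\le1$ there.
\end{assumption}
\begin{assumption}\label{as:body}
The set $\Om$ is compact and convex, has nonempty interior, and has diameter at most $1$.
\end{assumption}

The two bounds by $1$ are normalizations, which rescaling achieves once upper bounds on the gradient and the diameter are known.

Vectors and vector-valued maps are printed in bold. We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a $k$th derivative $D^k$, regarded as a multilinear map. Unless we say otherwise, $c$ and $C$ are positive absolute constants whose values may change between occurrences. A smooth map $\varphi$ is \emph{$L$-moderate} if
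\[
\|D^k\varphi\|\le(2k)^{Lk}\qquad\text{at every point and for every }k\ge1.
\]
It is \emph{moderate} if this holds with an absolute constant $L$.

\section{Merit Functions Based on Regularized Warping}\label{sec:merit}

We measure stationarity by
\[
\gap(\yb,\gb)=\max_{\zb\in\Om}\gb^T(\yb-\zb)
\]
and call $\yb\in\Om$ an \emph{$\eps$-KKT point} if $\gap(\yb,\nabla f(\yb))\le\eps$. For $\eps=0$ this says that $-\nabla f(\yb)$ is normal to $\Om$ at $\yb$, which is the KKT condition. On the unit cube an $\eps$-KKT point is $\eps$-stationary in the sense of \cite[Definition~1]{LPW}, with multipliers formed from the positive and negative parts of $\nabla f(\yb)$.

\begin{definition}[Exact pair]\label{def:exact}
A pair of $C^1$ maps $\Phib:\Reals^N\to\Om$ and $R:\Reals^N\to[0,\infty)$ is $(\eps,\delta)$-exact, where $\eps,\delta>0$, if for all $\xb\in\Reals^N$ and all $\gb\in\Reals^n$ with $\|\gb\|\le1$,
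\[
\|D\Phib(\xb)^T\gb+\nabla R(\xb)\|\le\delta
\quad\Longrightarrow\quad
\gap(\Phib(\xb),\gb)\le\eps .
\]
\end{definition}

Taking $\gb=\nabla f(\Phib(\xb))$ shows that $\Phib(\xb)$ is an $\eps$-KKT point whenever $\|\nabla\ft(\xb)\|\le\delta$, no matter how $\xb$ was found. The merit function of \cite{LPW}, which has $R=0$, lacks this property. For example, let $f(\yb)=y_1-y_2$ on $[0,1]^2$. The points $(t_k,t_k^2)$ pass the descent test and the gradient test of AdaWarp if $t_k\le1/2$ decreases to zero quickly enough, but their limit is not a KKT point. No other choice of warping removes this difficulty.

\begin{remark}
If the diameter of $\Om$ exceeds $2\eps$, then no pair with $R=0$ is $(\eps,\delta)$-exact.
\end{remark}
\begin{proof}
Let $\gb$ be a unit vector along a diameter. The bounded function $\gb^T\Phib$ has a point $\xb$ with $\|D\Phib(\xb)^T\gb\|\le\delta$. Exactness would bound both $\gap(\Phib(\xb),\gb)$ and $\gap(\Phib(\xb),-\gb)$ by $\eps$, but their sum is the diameter.
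\end{proof}

For polytopes there is an explicit exact pair. Let $\Om=\{\yb:\slb(\yb)\ge\zerob\}$ be bounded with nonempty interior, where $\slb(\yb)=B\yb-\bm a$ and the $m$ rows of $B$ are unit vectors. With $\bar s_i=\max_{\Om}s_i$ and $\mu>0$, define
\begin{equation}\label{eq:polytope}
\Phib(\xb)=\arg\min_{\yb\in\Om}\Big\{\sum_{i=1}^m s_i(\yb)\big(\log s_i(\yb)-1\big)-\xb^T\yb\Big\},
\qquad
R(\xb)=\mu\sum_{i=1}^m\log\frac{\bar s_i}{s_i(\Phib(\xb))}.
\end{equation}
This warping is the inverse of the map $\yb\mapsto B^T\log\slb(\yb)$ studied by Bernig~\cite{Bernig}. On the unit cube it is the sigmoid. The next theorem uses neither of our two normalizations.

\begin{theorem}\label{thm:polytope}
For each $k\ge1$, the pair \eqref{eq:polytope} satisfies $\|D^k\Phib\|\le C_k$ and $\|D^kR\|\le\mu C_k$ on $\Reals^n$, where $C_k$ depends only on $k$, $B$, and $\bm a$. If $\|D\Phib(\xb)^T\gb+\nabla R(\xb)\|\le\mu$, then there is $\lamb\ge\zerob$ with
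\[
\gb=B^T\lamb\qquad\text{and}\qquad\lambda_i\,s_i(\Phib(\xb))\le2\mu\quad(i=1,\dots,m).
\]
In particular, the pair is $(2m\mu,\mu)$-exact.
\end{theorem}
\begin{proof}
The matrix $B$ has rank $n$, so the function minimized in \eqref{eq:polytope} is strictly convex. Its slope from a boundary point toward the interior is $-\infty$. Hence $\Phib(\xb)$ is the unique interior solution of $B^T\log\slb(\yb)=\xb$, and it is smooth in $\xb$. Put $S=\diag(\slb(\Phib(\xb)))$, $H=B^TS^{-1}B$, and $W=S^{-1}BH^{-1}$. Differentiation gives
\begin{gather*}
D\Phib=H^{-1}=W^TSW,\qquad \nabla R=-\mu W^T\oneb,\\
DS[\hb]=S\diag(W\hb),\qquad DW[\hb]=(WB^T-I)\diag(W\hb)W.
\end{gather*}
So every derivative of $\Phib$ and of $R/\mu$ is a polynomial in the entries of $S$ and $W$. The matrix $S$ is bounded. So is $W$, because $\|(B^TDB)^{-1}B^TD\|$ is bounded over all positive diagonal matrices $D$ \cite{Stewart,Todd}.

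Now let $\db=H^{-1}\gb-\mu W^T\oneb$ have norm at most $\mu$. Multiplying by $H$ gives $\gb=B^T\lamb$ with $\lamb=S^{-1}(\mu\oneb+B\db)$. The entries of $B\db$ lie in $[-\mu,\mu]$, so $0\le\lambda_is_i\le2\mu$. Finally, $\gb^T(\Phib(\xb)-\zb)=\lamb^T(\slb(\Phib(\xb))-\slb(\zb))\le2m\mu$ for every $\zb\in\Om$.
\end{proof}

On the cube, therefore, one solve with $\mu=\delta=\eps/2$, by any method and from any starting point, produces an $\eps$-stationary point in the sense of \cite{LPW}.

\section{Using the Entropic Warping}\label{sec:entropic}

The constants of Theorem~\ref{thm:polytope} depend on the number of facets and on their angles, so approximating a general body by polytopes does not give a uniform result. We start instead from the exponential family behind the entropic barrier of Bubeck and Eldan~\cite{BE}.

Let $\pi$ be the uniform probability measure on $\Om$. For $\thb\in\Reals^n$ put
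\[
\Lambda(\thb)=\log\int e^{\thb^T\zb}\,d\pi(\zb),\qquad
p_{\thb}(\zb)=e^{\thb^T\zb-\Lambda(\thb)},\qquad
\psi_{\thb}=\sqrt{p_{\thb}}\in L^2(\pi).
\]
The log-concave measure $p_{\thb}\,d\pi$ has mean $\Yb(\thb)=\nabla\Lambda(\thb)\in\Int(\Om)$ and covariance $\Sigma(\thb)=D^2\Lambda(\thb)$, with $0\prec\Sigma(\thb)\preceq I$. Its relative entropy with respect to $\pi$ is
\[
b(\thb)=\thb^T\Yb(\thb)-\Lambda(\thb)\ge0,\qquad\text{and}\qquad \nabla b(\thb)=\Sigma(\thb)\thb .
\]
We use the local norm $\|\hb\|_{\thb}=(\hb^T\Sigma(\thb)\hb)^{1/2}$. Whenever an argument or a value of a map is a parameter $\thb$, its increments are measured in this norm, in particular in the definition of a moderate map. The sharp bound on the parameter of the entropic barrier~\cite{Chewi} reads
\begin{equation}\label{eq:nu}
\|\thb\|_{\thb}^2\le n\qquad\text{for all }\thb\in\Reals^n.
\end{equation}
The next two lemmas describe the local and the global geometry of the family.

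\begin{lemma}\label{lem:local}
There is an absolute constant $c_0\in(0,1/8]$ such that the following hold for all $\thb,\thb'$.
\begin{enumerate}
\item[(a)] If $\|\hb\|_{\thb}\le c_0$, then $\frac12\|\cdot\|_{\thb}\le\|\cdot\|_{\thb+\hb}\le2\|\cdot\|_{\thb}$ and $|b(\thb+\hb)-b(\thb)|\le n/4$.
\item[(b)] The maps $\Yb$ and $b/n$ are moderate. Also $\|D^k\psi_{\thb}\|\le(Ck)^k$ for $k\ge1$, and $\psi_{\thb+\hb}$ is the sum of its Taylor series in $\hb$ when $\|\hb\|_{\thb}\le c_0$.
\item[(c)] $\|\psi_{\thb'}-\psi_{\thb}\|\ge c\min\{1,\|\thb'-\thb\|_{\thb}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\thb$, let $\bm Z$ have law $p_{\thb}\,d\pi$, and put $M(\omb)=\mathbb E\,e^{\omb^T(\bm Z-\Yb(\thb))}$ for $\omb\in\mathbb C^n$. Apply Property~\ref{pr:logconcave} to the real and imaginary parts of $\omb$. With the Cauchy--Schwarz and Jensen inequalities, this gives an absolute $r_0>0$ such that $\mathbb E\,e^{|\omb^T(\bm Z-\Yb(\thb))|}\le3/2$ when $\|\omb\|_{\thb}\le r_0$. On this ball $|M-1|\le1/2$. The formulas
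\[
\Lambda(\thb+\omb)-\Lambda(\thb)-\omb^T\Yb(\thb)=\log M(\omb),\qquad
\psi_{\thb+\omb}(\zb)=\psi_{\thb}(\zb)\,e^{\omb^T(\zb-\Yb(\thb))/2}M(\omb)^{-1/2}
\]
therefore define holomorphic extensions, bounded in norm by $1$ and $\sqrt3$. On the ball of radius $r_0/2$, Property~\ref{pr:cauchy} bounds $D^k\Lambda$ for $k\ge2$ and $D^k\psi$ for $k\ge1$ by $(Ck)^k$, in the norm $\|\cdot\|_{\thb}$.

The bound on $D^3\Lambda$ gives the comparison of norms in (a) for small $c_0$. Then \eqref{eq:nu} gives $|b(\thb+\hb)-b(\thb)|\le2\sqrt n\,\|\hb\|_{\thb}\le n/4$. For (b), use $\Yb=\nabla\Lambda$ with $\Sigma\preceq I$, and use $D^kb=D^{k+1}\Lambda[\thb,\cdot]+(k-1)D^k\Lambda$ with \eqref{eq:nu}.

For (c), the function $D\psi_{\thb}[\hb]=\frac12\hb^T(\zb-\Yb(\thb))\psi_{\thb}$ has norm $\frac12\|\hb\|_{\thb}$. Hence $\|\psi_{\thb+\hb}-\psi_{\thb}\|\ge\frac14\|\hb\|_{\thb}$ when $\|\hb\|_{\thb}\le c$. Moreover,
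\[
-\log\langle\psi_{\thb},\psi_{\thb+t\hb}\rangle=\tfrac12\Lambda(\thb)+\tfrac12\Lambda(\thb+t\hb)-\Lambda(\thb+t\hb/2)
\]
is nondecreasing in $t\ge0$, since $\Lambda$ is convex. The distance between the unit vectors $\psi_{\thb}$ and $\psi_{\thb+t\hb}$ is thus nondecreasing too, which proves (c).
\end{proof}

\begin{lemma}\label{lem:global}
For every $\thb$, every $t\ge0$, and every $\eta\in(0,c_0]$, the following hold.
\begin{enumerate}
\item[(a)] The function $b$ is nondecreasing along rays from $\zerob$, and $b(\thb)\le n+n\log\max\{1,\|\thb\|/n\}$.
\item[(b)] $\max_{\zb\in\Om}\thb^T(\zb-\Yb(\thb))\le n$.
\item[(c)] The set $\{b\le t\}$ contains points $\thb_1=\zerob,\thb_2,\dots,\thb_J$, with $\log J\le t+n\log(C\sqrt n/\eta)$, such that the ellipsoids $\{\thb:\|\thb-\thb_j\|_{\thb_j}\le5\eta\}$ cover it. In particular, it is compact.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:nu}, $\frac{d}{d\tau}b(\tau\thb)=\tau\|\thb\|_{\tau\thb}^2\in[0,n/\tau]$. Also $b(\thb)\le\|\thb\|$, because $p_{\thb}\le e^{\|\thb\|}$. If $\|\thb\|>n$, integrating from $\tau=n/\|\thb\|$ to $1$ completes (a).

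Part (b) is due to Kalai and Vempala~\cite{KV}. It follows by integrating $\frac{d}{d\tau}\thb^T\Yb(\tau\thb)\le n/\tau^2$ over $[1,\infty)$, since $\thb^T\Yb(\tau\thb)\to\max_{\zb\in\Om}\thb^T\zb$.

For (c), consider the measure $d\nu=\sqrt{\det\Sigma(\thb)}\,d\thb$. The differential entropy of $p_{\thb}\,d\pi$ is $\log\vol(\Om)-b(\thb)$, so Property~\ref{pr:logconcave} gives $(\det\Sigma)^{-1/2}\le(2\pi e)^{n/2}e^{b}/\vol(\Om)$. The map $\Yb$ is injective, takes values in $\Om$, and has Jacobian determinant $\det\Sigma$. Therefore
\[
\nu(\{b\le t+n\})=\int_{\{b\le t+n\}}(\det\Sigma)^{-1/2}\det\Sigma\,d\thb\le(2\pi e)^{n/2}e^{t+n}.
\]
By Lemma~\ref{lem:local}(a), a local ellipsoid of radius $\eta$ centered in $\{b\le t\}$ lies in $\{b\le t+n\}$. Its $\nu$-measure is at least $(\eta/2)^n$ times the volume of the unit ball, hence at least $(\eta/\sqrt n)^n$. Take a maximal disjoint family of such ellipsoids, the first centered at $\zerob$. Its size obeys the stated bound. The ellipsoid centered at any $\thb\in\{b\le t\}$ meets a member of the family, say the one centered at $\thb_j$. Comparing norms through a common point gives $\|\thb-\thb_j\|_{\thb_j}\le\eta+4\eta$.
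\end{proof}

\subsection{Construction of the Warping}\label{sec:construction}

Fix $\eps\in(0,1]$ and set
\begin{equation}\label{eq:params}
\mu=\frac{\eps}{2n},\qquad T=n\Big(2+\log\frac4\eps\Big),\qquad K_j=\{\thb:b(\thb)\le T+jn\}.
\end{equation}
Then $\mu b\le\frac\eps2(6+\log\frac4\eps)\le4$ on $K_4$.

The function $f(\Yb(\thb))+\mu b(\thb)$ would be a suitable merit function if its gradient were measured in the local norm. An unconstrained solver uses the Euclidean norm, however. We therefore place the parameters on a surface in $\Reals^N$ along which the two norms are comparable.

\begin{lemma}\label{lem:embed}
For some $N\le Cn\log(2n/\eps)$ there is a smooth map $\Eb$ from a neighborhood of $K_4$ to $\Reals^N$ that is moderate on $K_4$ and satisfies $\|\Eb\|\le C$ there. It has $\Eb(\zerob)=\zerob$, and for all $\thb,\thb'\in K_3$ and $\hb\in\Reals^n$,
\begin{align}
\|\Eb(\thb')-\Eb(\thb)\|&\ge c\min\{1,\|\thb'-\thb\|_{\thb}\}, & \|D\Eb(\thb)\hb\|&\ge c\|\hb\|_{\thb},\label{eq:E1}\\
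\Eb(\thb)^TD\Eb(\thb)\thb&\ge c\mu\|\thb\|_{\thb}^2, & \|\Eb(\thb)\|&\le C\|\thb\|_{\thb}.\label{eq:E2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

It remains to extend the merit function from the surface to $\Reals^N$ without creating false stationary points. Let $\rho\le1/5$ be a small absolute constant and let $U=\{\xb:\dist(\xb,\Eb(K_2))<2\rho\}$. For $\xb\in U$, let $\thb=\thb(\xb)$ minimize $\|\xb-\Eb(\thb)\|$ over $K_3$; we will see that the minimizer is unique. Write
\[
\vb=\xb-\Eb(\thb),\qquad u=\|\vb\|^2/\rho^2,\qquad b=b(\thb).
\]
Fix nondecreasing moderate functions $\kappa$ and $\chi$ on $\Reals$ such that $\kappa=0$ on $(-\infty,0]$, $\chi(t)=t$ for $t\le1/2$, and $\kappa=\chi=1$ on $[1,\infty)$; see Property~\ref{pr:calculus}. On $U$ define the cutoffs
\begin{equation}\label{eq:cutoffs}
\zeta=\big(1-\kappa(4u-1)\big)\Big(1-\kappa\Big(\frac{b-T}{n}\Big)\Big),\qquad
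\xi=\chi\Big(u+\kappa\Big(\frac{b-T}{n}-1\Big)\Big),
\end{equation}
and put $\zeta=0$ and $\xi=1$ outside $U$. With $Q(\xb)=\sqrt{1+\|\xb\|^2}$, the \emph{entropic warping} and its regularizer are
\begin{equation}\label{eq:pair}
\Phib(\xb)=\Yb(\zerob)+\zeta\,\big(\Yb(\thb)-\Yb(\zerob)\big),\qquad
R(\xb)=1-\zeta+(1-\xi)\,\mu b+5\,\xi\,Q(\xb).
\end{equation}

The graph of $R$ is a bowl with a channel cut along the surface. On the floor of the channel $\ft$ equals $f\circ\Yb+\mu b$. On the rim, $f$ has been switched off, and \eqref{eq:E2} makes the rim slope toward the origin.

\subsection{Convergence and Complexity}\label{sec:convergence}

Our main theorem says that this pair is exact, with constants that do not involve the shape of $\Om$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_*$ with the following property. Let $\Om\subset\Reals^n$ satisfy Assumption~\ref{as:body} and let $\eps\in(0,1]$. Then \eqref{eq:pair} defines smooth maps $\Phib:\Reals^N\to\Int(\Om)$ and $R:\Reals^N\to[0,\infty)$, with $R(\zerob)=0$, such that
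\begin{enumerate}
\item[(a)] $N\le C_*\,n\log(2n/\eps)$;
\item[(b)] $\Phib$ and $R$ are $C_*$-moderate on all of $\Reals^N$;
\item[(c)] the pair $(\Phib,R)$ is $(\eps,\eps/(C_*n))$-exact.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The next theorem is the counterpart of \cite[Theorems~4 and~5]{LPW}. We write $\Phib_\eps$ and $\ft_\eps$ for the warping and the merit function built for tolerance $\eps$.

\begin{theorem}\label{thm:complexity}
Let Assumptions~\ref{as:unrelaxable}--\ref{as:body} hold.
\begin{enumerate}
\item[(a)] If $\eps_k\to0$ and $\xb_k$ are any points with $\|\nabla\ft_{\eps_k}(\xb_k)\|\le\eps_k/(C_*n)$, then every limit point of $\{\Phib_{\eps_k}(\xb_k)\}$ is a KKT point of \ref{eq:PROB}.
\item[(b)] Let $Df,\dots,D^qf$ be $L$-Lipschitz on $\Om$, with $L\ge1$. Then $D\ft_\eps,\dots,D^q\ft_\eps$ are $C_qL$-Lipschitz on $\Reals^N$, where $C_q$ depends only on $q$. Also $\ft_\eps(\zerob)-\inf\ft_\eps\le\Delta:=f(\Yb(\zerob))-\min_{\Om}f$.
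\item[(c)] Suppose that an unconstrained method finds a point with gradient norm at most $\delta$ within $\mathcal T(N,\Delta,L,\delta)$ evaluations, for every function on $\Reals^N$ whose first $q$ derivatives are $L$-Lipschitz and whose initial value is within $\Delta$ of its infimum. For $f$ as in (b), one run of this method on $\ft_\eps$ from $\zerob$ yields an $\eps$-KKT point within
\[
\mathcal T\big(N,\Delta,C_qL,\eps/(C_*n)\big)
\]
evaluations of $f$ and its derivatives, all at interior points of $\Om$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(c) and the continuity of $\yb\mapsto\gap(\yb,\nabla f(\yb))$. In (b), the derivatives $Df,\dots,D^qf$ are bounded by $L$ as well as $L$-Lipschitz, so the chain rule and Theorem~\ref{thm:main}(b) give the Lipschitz bounds. Moreover, $\Phib(\zerob)=\Yb(\zerob)$, $R(\zerob)=0$, and $R\ge0$. For (c), evaluating $\ft_\eps$ up to a given order at $\xb$ takes one evaluation of $f$ up to that order at $\Phib(\xb)$. Now apply (b) and Theorem~\ref{thm:main}(c).
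\end{proof}

For fixed $L$, part (c) gives $O((n/\eps)^2)$ evaluations for gradient descent. It gives $O((n/\eps)^{7/4})$ gradient evaluations for restarted acceleration~\cite{LiLin} when $q=2$, and $O((n/\eps)^{(q+1)/q})$ evaluations for $q$th-order regularization~\cite{Birgin}. None of these methods has to be modified. By Theorem~\ref{thm:polytope}, the same orders in $\eps$ hold for the explicit pair \eqref{eq:polytope}, with constants that depend on the polytope.

These bounds count evaluations of $f$ only. The map $\Eb$ comes from a probabilistic argument, and evaluating \eqref{eq:pair} involves integrals over $\Om$ and a nearest-point problem. We make no claim about the arithmetic cost of these operations.

\subsection{Limits on Domain Warping}\label{sec:limits}

Unlike the sigmoid, the entropic warping has more than $n$ variables. The following theorem shows that this cannot be avoided. It places no restriction on $R$ beyond Definition~\ref{def:exact}, and the pair may be chosen anew for each $\eps$.

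\begin{theorem}\label{thm:lower}
For every $n\ge2$ there is a body $\Om\subset\Reals^n$ satisfying Assumption~\ref{as:body} for which (a) and (b) hold for every $L\ge1$.
\begin{enumerate}
\item[(a)] Let $k\ge2$, $N<k(n-1)$, and $0<\gamma<\frac14\big(\frac{n-1}{N}-\frac1k\big)$. For all sufficiently small $\eps$, every $(\eps,\delta)$-exact pair in $N$ variables with $\Phib\in C^k$, $\|D^2\Phib\|\le L$, and $\|D^k\Phib\|\le L$ has $\delta\le\eps^{1+\gamma}$.
\item[(b)] For all sufficiently small $\eps$, every $(\eps,\delta)$-exact pair with $L$-moderate $\Phib$ and $\delta\ge\eps/\log(1/\eps)$ has
\[
N\ge c_L\,\frac{n\log(1/\eps)}{\log\log(1/\eps)},
\]
where $c_L>0$ depends only on $L$.
\end{enumerate}
In addition, the following holds on the simplex $\{\yb\ge\zerob:\oneb^T\yb\le1/2\}$.
\begin{enumerate}
\item[(c)] If $\eps\le1/5$, every $(\eps,\delta)$-exact pair with $\|D^2\Phib\|\le L$ has $\delta\le5\eps\sqrt{L/n}$.
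\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Part (a) with $k=2$ shows that, for $n\ge3$, warpings in $n$ variables with uniformly bounded second derivatives lose a power of $\eps$. The same happens for $n=2$ once third derivatives are bounded as well. Part (b) shows that Theorem~\ref{thm:main}(a) is optimal up to a factor $\log\log(1/\eps)$ as $\eps\to0$. Part (c) shows that the factor $n$ in Theorem~\ref{thm:main}(c) cannot be lowered below order $\sqrt n$.

\section{Related Optimization Work}\label{sec:related}

The closest work since \cite{LPW} is the LUR framework of Jiang, He, Li, Hong, and Zhang~\cite{LUR}. It runs unconstrained methods on a log barrier in local logarithmic coordinates and retains the rates $\eps^{-2}$ and $\eps^{-7/4}$ with strictly feasible iterates. The observation that the barrier becomes smooth in such coordinates is central there, and it also underlies Theorem~\ref{thm:polytope}. LUR requires finitely many smooth constraints satisfying the linear independence constraint qualification. Its coordinates are valid on a ball and are rebuilt repeatedly, and the solver must achieve a fixed decrease or a small gradient within that ball. For convex bodies, Theorem~\ref{thm:main} removes all of these requirements. On the other hand, LUR allows nonconvex constraints and bounds arithmetic work, which we do not.

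Interior methods for nonconvex objectives \cite{HLY,DS} also use a barrier weight proportional to $\eps$ and measure gradients in a local norm, and we take both devices from them. Methods designed for convex constraints already attain the evaluation order $\eps^{-(q+1)/q}$~\cite{CGT}. The contribution of Theorem~\ref{thm:complexity} is thus the reduction to an arbitrary unconstrained solver, and not a new exponent. Hamaguchi, Marumo, and Takeda~\cite{HMT} prove that deterministic first-order methods cannot beat $\eps^{-2}$ under convex constraints. Their result uses a different stationarity measure and lets the dimension grow as $\eps\to0$, so it does not conflict with our accelerated bound.

Among global reformulations, the projected penalty of Galvan, Sciandrone, and Lucidi~\cite{Galvan} covers convex sets and respects unrelaxable constraints, but it is nonsmooth. Constraint dissolving functions~\cite{XLT} are smooth and preserve stationary points near a feasible manifold, but in general they evaluate $f$ off that manifold. Levin, Kileel, and Boumal~\cite{LKB} study smooth parametrizations without a regularizer. For the usual lifts of balls and simplices, they show that second-order stationary points map to KKT points, whereas first-order ones need not.

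Several of our tools are borrowed. The map $\thb\mapsto\sqrt{p_{\thb}}$ is the classical square-root embedding of the Fisher metric. Random projection of a manifold follows Baraniuk and Wakin~\cite{BW}. The counting in Theorem~\ref{thm:lower}(a) is the method of Yomdin's quantitative Sard theorem~\cite{Yomdin,YC}, which we combine with Ekeland's variational argument~\cite{Ekeland}.

\section{Conclusion}

With a regularizer, domain warping turns a problem on any unrelaxable convex body into one smooth unconstrained problem, and the order of the evaluation complexity in $\eps$ is unchanged. When read through Definition~\ref{def:exact}, the conjecture of \cite{LPW} holds for polytopes in the original number of variables. For general convex bodies it holds only if more variables are allowed. Three questions remain open: whether the best ratio $\eps/\delta$ is closer to $\sqrt n$ or to $n$, whether $O(kn)$ variables suffice when only $k$ derivatives must be bounded, and whether a warping as in Theorem~\ref{thm:main} can be evaluated in polynomial time.

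\appendix
\section{Mathematical Background}\label{app:background}

\begin{property}[Moments and entropy]\label{pr:logconcave}
A real log-concave random variable $X$ with mean $0$ and variance $1$ satisfies $\mathbb E\,e^{|X|/C}\le2$ \cite{Borell}. A random vector in $\Reals^n$ with covariance $\Sigma$ has differential entropy at most $\frac12\log((2\pi e)^n\det\Sigma)$, the value for a Gaussian.
\end{property}

\begin{property}[Cauchy estimates]\label{pr:cauchy}
If a map into a complex Hilbert space is holomorphic and bounded by $M$ on a ball of radius $r$, then its $k$th derivative at the center has multilinear norm at most $M(k/r)^k$.
\end{property}

\begin{property}[Gaussian projections]\label{pr:gauss}
Let $G$ have $N$ rows and independent normal entries with mean $0$ and variance $1/N$. For a unit vector $\hb$ and $t\ge0$,
\[
\mathbb P(\|G\hb\|>1+t)\le e^{-Nt^2/2},\qquad \mathbb P(\|G\hb\|<1/2)\le e^{-N/4}.
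\]
\end{property}

\begin{property}[Semialgebraic sets]\label{pr:semialg}
Let $Z$ be the subset of a closed ball of radius $r$ in $\Reals^N$ on which a polynomial of degree at most $d$ is nonnegative. Then $Z$ has at most $(d+4)^N$ connected components \cite[Theorem~3]{Milnor}. Two points of the same component are joined in $Z$ by a curve of length at most $C_{N,d}\,r$, where $C_{N,d}$ depends only on $N$ and $d$ \cite[Chapter~4]{YC}.
\end{property}

\begin{property}[Calculus of moderate maps]\label{pr:calculus}
Sums, compositions, and derivatives of moderate maps are moderate. So are products of moderate maps bounded by $C$, and so is the local inverse of a moderate map whose Jacobian has an inverse bounded by $C$. The function $Q$ is moderate, and functions $\kappa$ and $\chi$ as in Section~\ref{sec:construction} exist.
\end{property}
\begin{proof}
The claims for sums and derivatives are immediate. The $k$th derivative of a product is a sum of $2^k$ terms. That of a composition is a sum over the at most $k^k$ partitions of a $k$-element set. That of an inverse is a signed sum over rooted trees with $k$ labeled leaves in which each internal vertex has at least two children. Such trees have fewer than $2k$ vertices, so there are at most $(2k)^{2k+1}$ of them. In all three cases, a term contains derivatives of order at most $k$ whose orders sum to at most $2k$, together with at most $2k$ factors bounded by $C$. This gives a bound $(2k)^{C'k}$ that is independent of dimension. The argument is pointwise, so it applies to local norms after a linear change of coordinates.

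On a complex ball of radius $1/4$ about a real point $\xb$, the function $Q-Q(\xb)$ is holomorphic and bounded by $1$, so Property~\ref{pr:cauchy} applies. Finally, let $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ otherwise, for which $|\phi^{(k)}|\le C^k(k!)^2$. Take $\kappa(t)=\phi(t)/(\phi(t)+\phi(1-t))$ and $\chi(t)=t+(1-t)\kappa(2t-1)$.
\end{proof}

\section{Exactness and Lower Bound Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
We first project the surface $\{\psi_{\thb}\}$ to low dimension. Apply Lemma~\ref{lem:global}(c) to $K_4$, with an absolute constant $\eta\le c_0/5$ to be fixed below. For each $j$, let $\mathcal N_j$ be a $1/2$-net of the unit sphere of $\|\cdot\|_{\thb_j}$ with at most $5^n$ points. Twice its convex hull contains the unit ball.

Let $\Gamma:L^2(\pi)\to\Reals^{N_0}$ be the orthogonal projection onto the span of $\psi_{\thb_1},\dots,\psi_{\thb_J}$, followed by a Gaussian matrix as in Property~\ref{pr:gauss}. Consider the inequalities
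\begin{align}
\tfrac12\|\psi_{\thb_i}-\psi_{\thb_j}\|&\le\|\Gamma(\psi_{\thb_i}-\psi_{\thb_j})\|\le2\|\psi_{\thb_i}-\psi_{\thb_j}\|,\label{eq:JL}\\
\|\Gamma D^k\psi_{\thb_j}[\hb_1,\dots,\hb_k]\|&\le(1+k)\,\|D^k\psi_{\thb_j}[\hb_1,\dots,\hb_k]\|\label{eq:JLk}
\end{align}
for all $i,j$, all $k\ge1$, and all $\hb_1,\dots,\hb_k\in\mathcal N_j$. The probability that any of them fails is at most
\[
2J^2e^{-N_0/4}+J\sum_{k\ge1}5^{nk}e^{-N_0k^2/2}.
\]
This is less than $1$ for some $N_0\le C(n+\log J)$. Fix a $\Gamma$ for which all the inequalities hold, and put $\Eb_0(\thb)=\Gamma(\psi_{\thb}-\psi_{\zerob})$.

Next we bound $\Eb_0$ from above. Until $\eta$ is fixed, all constants are independent of it. By \eqref{eq:JLk} and Lemma~\ref{lem:local}(b), $\|D^k\Eb_0(\thb_j)\|\le2^k(1+k)(Ck)^k$. The $k$th Taylor coefficient at $\thb_j$ therefore has norm at most $C^k$. If $\eta$ is below an absolute threshold, termwise differentiation gives
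\[
\|D^k\Eb_0(\thb)\|\le(Ck)^k,\qquad \|\Eb_0(\thb)-\Eb_0(\thb_j)\|+\|\psi_{\thb}-\psi_{\thb_j}\|\le C\eta
\]
whenever $\|\thb-\thb_j\|_{\thb_j}\le5\eta$. Also $\|\Eb_0(\thb_j)\|\le4$ by \eqref{eq:JL}. So $\Eb_0$ is moderate and bounded by $C$ on $K_4$.

We now prove \eqref{eq:E1} for $\Eb_0$. The last display, \eqref{eq:JL}, and Lemma~\ref{lem:local}(c) give
\begin{equation}\label{eq:coarse}
\|\Eb_0(\thb')-\Eb_0(\thb)\|\ge c_1\min\{1,\|\thb'-\thb\|_{\thb}\}-C_1\eta\qquad(\thb,\thb'\in K_4).
\end{equation}
If $\thb\in K_3$, $\|\hb\|_{\thb}=1$, and $0\le t\le c_0$, then $\thb+t\hb\in K_4$ and
\begin{equation}\label{eq:taylor}
\|\Eb_0(\thb+t\hb)-\Eb_0(\thb)-tD\Eb_0(\thb)\hb\|\le C_2t^2.
\end{equation}
Let $t_0=\min\{c_0,c_1/(4C_2)\}$, and fix $\eta$ so that also $C_1\eta\le c_1t_0/4$. Taking $t=t_0$ in \eqref{eq:coarse} and \eqref{eq:taylor} gives $\|D\Eb_0(\thb)\hb\|\ge c_1/2$. For $t\le t_0$, \eqref{eq:taylor} then gives $\|\Eb_0(\thb+t\hb)-\Eb_0(\thb)\|\ge c_1t/4$. For $\|\thb'-\thb\|_{\thb}\ge t_0$, the right side of \eqref{eq:coarse} is at least $\frac34c_1\min\{1,\|\thb'-\thb\|_{\thb}\}$. Thus $\Eb_0$ satisfies \eqref{eq:E1}. Since $\eta$ is absolute, $N_0\le Cn\log(2n/\eps)$.

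Finally, we add one coordinate to obtain \eqref{eq:E2}. Apply \eqref{eq:taylor} with $t\hb=-\thb$. Together with the lower bound on $D\Eb_0$, this yields an absolute $a\in(0,c_0/2]$ such that
\[
\Eb_0(\thb)^TD\Eb_0(\thb)\thb\ge c\|\thb\|_{\thb}^2\qquad\text{when }\|\thb\|_{\zerob}\le a.
\]
Let $\kappa_0(\thb)=\kappa(\|\thb\|_{\zerob}^2/a^2)$. This function is moderate, because it varies only where $\|\cdot\|_{\zerob}$ and $\|\cdot\|_{\thb}$ are comparable. With $C_3=1+\max_{K_4}\|\Eb_0\|^2$, define
\[
\Eb=\Big(\Eb_0,\ \kappa_0\sqrt{C_3+\mu b-\|\Eb_0\|^2}\Big)\in\Reals^{N_0+1}.
\]
On $K_4$ the radicand lies in $[1,C]$, so $\Eb$ is moderate and bounded by $C$. It vanishes at $\zerob$ and inherits \eqref{eq:E1}. Differentiating $\|\Eb\|^2=(1-\kappa_0^2)\|\Eb_0\|^2+\kappa_0^2(C_3+\mu b)$ in the direction $\thb$ gives
\[
2\Eb^TD\Eb\,\thb=2(1-\kappa_0^2)\Eb_0^TD\Eb_0\,\thb+\kappa_0^2\,\mu\|\thb\|_{\thb}^2+D(\kappa_0^2)[\thb]\,\big(C_3+\mu b-\|\Eb_0\|^2\big).
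\]
The last term is nonnegative, and the first two sum to at least $c\mu\|\thb\|_{\thb}^2$. The bound $\|\Eb(\thb)\|\le C\|\thb\|_{\thb}$ follows from the mean value theorem on the segment $[\zerob,\thb]\subset K_3$ if $\|\thb\|_{\thb}\le c_0$, and from boundedness otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is in Lemma~\ref{lem:embed}. We choose $\rho$ in terms of the constants of that lemma, and afterwards take $\delta=c_*\mu$ with a sufficiently small absolute $c_*\le1$.

\medskip\noindent\emph{Smoothness.}
Let $\xb\in U$, and pick $\bar\thb\in K_2$ with $\|\xb-\Eb(\bar\thb)\|<2\rho$. Any minimizer $\thb$ of $\|\xb-\Eb(\cdot)\|$ over the compact set $K_3$ has $\|\Eb(\thb)-\Eb(\bar\thb)\|<4\rho$. By \eqref{eq:E1}, it lies in the open ellipsoid $\|\thb-\bar\thb\|_{\bar\thb}<C\rho$. For small $\rho$ this ellipsoid is contained in $K_3$, and on it $\|\xb-\Eb\|\le C\rho$. There the Hessian of $\frac12\|\xb-\Eb(\cdot)\|^2$ satisfies
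\[
H=D\Eb^TD\Eb-(\xb-\Eb)^TD^2\Eb\succeq c\,\Sigma .
\]
Hence $\thb(\xb)$ is unique and is the only zero of $D\Eb^T(\Eb-\xb)$ in the ellipsoid. Applying Property~\ref{pr:calculus} to the local inverse of $(\xb,\thb)\mapsto(\xb,D\Eb(\thb)^T(\Eb(\thb)-\xb))$ shows that $\thb(\xb)$ is smooth and moderate on $U$. Its Jacobian is $D\thb=H^{-1}D\Eb^T$. Consequently, for small $\rho$,
\begin{equation}\label{eq:proj}
D\Eb^T\vb=\zerob,\qquad D\thb\,\vb=\zerob,\qquad \nabla u=2\vb/\rho^2,\qquad \|A-I\|_{\thb}\le\tfrac12,
\end{equation}
where $A=D\thb\,D\Eb=I+H^{-1}(\vb^TD^2\Eb)$.

If $(\zeta,\xi)\ne(0,1)$ at a point of $U$, then $u<1$ and $b<T+2n$. The point then lies in the compact set $\{\dist(\cdot,\Eb(K_2))\le\rho\}\subset U$. So $\Phib$ and $R$ are smooth on $\Reals^N$. On $U$, the functions $\vb$, $\Yb(\thb)-\Yb(\zerob)$, $\mu b$, and $Q$ are moderate and bounded by $C$, and $(b-T)/n$ is moderate. Outside $U$, the map $\Phib$ is constant and $R=1+5Q$. Property~\ref{pr:calculus} now gives (b).

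Each value of $\Phib$ is a convex combination of two interior points of $\Om$, and $R\ge0$. At $\xb=\zerob$ we have $\thb=\zerob$, $\zeta=1$, and $\xi=b=0$, so $R(\zerob)=0$.

\medskip\noindent\emph{The gradient.}
Let $\|\gb\|\le1$ and $\db=D\Phib(\xb)^T\gb+\nabla R(\xb)$, and suppose that $\|\db\|\le\delta$. If $\xb\notin U$, then $\|\xb\|\ge2\rho$ and $\db=5\xb/Q$, which is impossible for small $c_*$. So $\xb\in U$. On $U$,
\[
\gb^T\Phib+R=\gb^T\Yb(\zerob)+1-a_1\zeta+\mu b+a_2\xi,
\]
where $a_1=1-\gb^T(\Yb(\thb)-\Yb(\zerob))\ge0$ and $a_2=5Q-\mu b\ge1$. Regard $\zeta$ and $\xi$ as functions of $(u,b)$. By \eqref{eq:cutoffs}, $\zeta$ is nonincreasing and $\xi$ is nondecreasing in each argument. The chain rule gives
\[
\db=D\thb^T\Sigma\,(\zeta\gb+\lambda\thb)+\alpha\vb+\beta\xb,
\]
with
\begin{gather*}
\lambda=(1-\xi)\mu-a_1\partial_b\zeta+a_2\partial_b\xi\ \ge\ (1-\xi)\mu,\\
\alpha=\frac2{\rho^2}(-a_1\partial_u\zeta+a_2\partial_u\xi)\ \ge\ \frac2{\rho^2}\partial_u\xi\ \ge\ 0,
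\qquad
\beta=\frac{5\xi}{Q}\ \ge\ c\,\xi .
\end{gather*}
By \eqref{eq:proj}, for every $\hb\in\Reals^n$,
\begin{align}
\db^T\vb&=\alpha\|\vb\|^2+\beta\,\xb^T\vb,\label{eq:normal}\\
\db^TD\Eb\,\hb&=(\zeta\gb+\lambda\thb)^T\Sigma A\hb+\beta\,\xb^TD\Eb\,\hb,\label{eq:tangent}
\end{align}
and $\xb^TD\Eb=\Eb^TD\Eb$.

\medskip\noindent\emph{Points outside the channel.}
Suppose that $u\ge1/2$ or $b\ge T+n$, so that $\zeta=0$. We distinguish two cases.

First let $\|\Eb(\thb)\|\le\rho/2$. Then \eqref{eq:E1} gives $\|\thb\|_{\zerob}\le C\rho\le c_0$, so $b\le n/4$. Hence $u\ge1/2$, and so $\xi\ge1/2$ and $\|\vb\|\ge\rho/\sqrt2$. It follows that $\xb^T\vb\ge\|\vb\|(\|\vb\|-\rho/2)\ge\rho\|\vb\|/5$. Now \eqref{eq:normal} gives $\|\db\|\ge c$.

Next let $\|\Eb(\thb)\|>\rho/2$. Then $\|\thb\|_{\thb}\ge c$ by \eqref{eq:E2}. Taking $\hb=\thb$ in \eqref{eq:tangent} and using \eqref{eq:proj} and \eqref{eq:E2},
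\[
C\|\db\|\,\|\thb\|_{\thb}\ge\db^TD\Eb\,\thb\ge\Big(\frac{(1-\xi)\mu}{2}+c\,\xi\mu\Big)\|\thb\|_{\thb}^2 .
\]
Hence $\|\db\|\ge c\mu$. For small $c_*$, both cases contradict $\|\db\|\le\delta$.

\medskip\noindent\emph{Points in the channel.}
We now know that $u<1/2$ and $b<T+n$. Near such a point $\xi=u$, so $\alpha\ge2/\rho^2$ and $\beta\|\xb\|\le5u$. Since $\|\vb\|\le\rho\le1/5$, equation \eqref{eq:normal} gives
\[
\delta\|\vb\|\ge\frac{\|\vb\|^2}{\rho^2}\big(2-5\|\vb\|\big)\ge\frac{\|\vb\|^2}{\rho^2}.
\]
Thus $\|\vb\|\le\rho^2\delta$, which gives $u\le\delta^2/25<1/4$ and $\beta\|\xb\|\le\delta$. Equation \eqref{eq:tangent} and the bound $\|A^{-1}\|_{\thb}\le2$ then give $\|\zeta\gb+\lambda\thb\|_{\thb}\le C\delta$.

Put $\thb'=-\zeta\gb/\lambda$. Because $\lambda\ge\mu/2$, for small $c_*$ we have
\[
\|\thb'-\thb\|_{\thb}\le C\delta/\mu\le c_0,\qquad \|\thb'\|\le2/\mu=4n/\eps .
\]
Lemma~\ref{lem:global}(a) gives $b(\thb')\le T-n$, and Lemma~\ref{lem:local}(a) then gives $b(\thb)<T$. Therefore $\zeta=1$ near $\xb$. It follows that $\Phib(\xb)=\Yb(\thb)$, that $\lambda=(1-u)\mu\le\mu$, and that $\gb=-\lambda\thb'$.

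At each point $\thb_t=\thb+t(\thb'-\thb)$ with $t\in[0,1]$, Lemma~\ref{lem:local}(a) and \eqref{eq:nu} give $\|\thb'\|_{\thb_t}\le4\|\thb'\|_{\thb'}\le4\sqrt n$ and $\|\thb'-\thb\|_{\thb_t}\le2c_0$. Hence
\[
(\thb')^T\big(\Yb(\thb')-\Yb(\thb)\big)=\int_0^1(\thb')^T\Sigma(\thb_t)(\thb'-\thb)\,dt\le8c_0\sqrt n\le n .
\]
Adding Lemma~\ref{lem:global}(b) at $\thb'$, we conclude that
\[
\gap(\Phib(\xb),\gb)=\lambda\max_{\zb\in\Om}(\thb')^T\big(\zb-\Yb(\thb)\big)\le2n\mu=\eps .
\]
Since $\delta=c_*\eps/(2n)$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b) we construct a body inside the unit ball. Halving it gives a body that satisfies Assumption~\ref{as:body}. If $(\Phib,R)$ is $(\eps,\delta)$-exact for the halved body, then $(2\Phib,2R)$ is $(2\eps,2\delta)$-exact for the original one, and these factors of two do not affect the argument. In this proof $c$ and $C$ may depend on $n$ and $L$, and in part (a) also on $N$ and $k$.

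\medskip\noindent\emph{The body.}
For $j\ge10$, take the cap of points on the unit sphere within distance $1/(10j^2)$ of $(\cos\frac1j,\sin\frac1j,0,\dots,0)$. Distinct caps with indices $i$ and $j$ are at distance at least $(\frac1\pi-\frac15)\min\{i,j\}^{-2}\ge2^{-j}$. Let $V_j$ be a maximal $2^{-j}$-separated subset of the $j$th cap. Comparing areas gives
\begin{equation}\label{eq:count}
|V_j|\ge c\,(2^j/j^2)^{n-1}.
\end{equation}
Let $\Om$ be the closed convex hull of $\bigcup_jV_j$. The $j$th cap has width at least $c/j^4$ in every direction. So $V_j$ lies in no hyperplane for large $j$, and $\Om$ has nonempty interior.

Given a small $\eps$, choose $j$ with $s:=2^{-j}\in[\eps^{1/4},2\eps^{1/4})$. Every $\wb\in V_j$ satisfies
\begin{equation}\label{eq:sharp}
1-\wb^T\yb\ge\frac s2\|\yb-\wb\|\qquad\text{for all }\yb\in\Om .
\end{equation}
Indeed, if $\yb\in\bigcup_iV_i$, then the left side equals $\frac12\|\yb-\wb\|^2$, and either $\yb=\wb$ or $\|\yb-\wb\|\ge s$. The inequality extends to $\Om$ by convexity and continuity.

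\medskip\noindent\emph{Every vertex is nearly attained within one ball.}
Let $(\Phib,R)$ be $(\eps,\delta)$-exact, and choose $\xb_0$ with $R(\xb_0)\le\inf R+\eps$. For $\wb\in V_j$ put
\[
\varphi(\xb)=1-\wb^T\Phib(\xb)\in[0,2],\qquad \Psi(\xb)=2\eps\log(\varphi(\xb)+2\eps)+R(\xb).
\]
Let $\xb_{\wb}$ minimize the coercive function $\Psi(\xb)+\delta\|\xb-\xb_0\|$. Then $\|\nabla\Psi(\xb_{\wb})\|\le\delta$ and
\[
\|\xb_{\wb}-\xb_0\|\le\frac{\Psi(\xb_0)-\inf\Psi}{\delta}\le r_*:=\frac\eps\delta\Big(1+2\log\Big(1+\frac1\eps\Big)\Big).
\]
We have $\nabla\Psi=D\Phib^T\gb+\nabla R$ with $\gb=-2\eps\wb/(\varphi+2\eps)$, and $\|\gb\|\le1$. Exactness gives $2\eps\varphi/(\varphi+2\eps)\le\eps$ at $\xb_{\wb}$. With \eqref{eq:sharp}, this means that
\begin{equation}\label{eq:near}
\varphi(\xb_{\wb})\le2\eps,\qquad \|\Phib(\xb_{\wb})-\wb\|\le4\eps/s<s/4 .
\end{equation}
The ball of radius $r_*$ about $\xb_0$ is covered by at most $(1+2r_*/r)^N$ balls of radius $r$. In both (a) and (b) we bound the number of $\wb\in V_j$ for which $\xb_{\wb}$ lies in one such ball $\mathcal B$. We write $\Pb$ for the Taylor polynomial of $\Phib$ of degree $k-1$ at the center of $\mathcal B$.

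\medskip\noindent\emph{Part (a).}
Let $\|\hb\|=\sqrt\eps$. Since $\varphi\ge0$ and $\|D^2\varphi\|\le L$,
\[
\varphi(\xb_{\wb}+\hb)\le2\varphi(\xb_{\wb})-\varphi(\xb_{\wb}-\hb)+L\eps\le(4+L)\eps .
\]
By \eqref{eq:sharp}, both $\Phib(\xb_{\wb}+\hb)$ and $\Phib(\xb_{\wb})$ are within $C\eps/s$ of $\wb$. Taylor's theorem then gives $\|D\Phib(\xb_{\wb})\|\le C\sqrt\eps/s\le Cs$.

Take $r=s^{1/k}\le1$. On $\mathcal B$ we have $\|\Phib-\Pb\|\le Ls$ and $\|D\Phib-D\Pb\|\le Ls/r$. Every $\xb_{\wb}\in\mathcal B$ therefore belongs to
\[
Z=\{\xb\in\mathcal B:\|D\Pb(\xb)\|_F^2\le(Cs/r)^2\},
\]
where $\|\cdot\|_F$ is the Frobenius norm. By Property~\ref{pr:semialg}, $Z$ has at most $C$ components, and $\Pb$ maps each of them to a set of diameter at most $Cs$. By \eqref{eq:near}, the vertices $\wb$ that belong to one component are within $Cs$ of each other. They are also $s$-separated, so there are at most $C$ of them.

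Hence $|V_j|\le C(1+2r_*/r)^N$. For small $\eps$, \eqref{eq:count} now gives
\[
r_*\ge c\,s^{1/k}(sj^2)^{-(n-1)/N}.
\]
Since $s$ is of order $\eps^{1/4}$ and $j=O(\log(1/\eps))$, it follows that $\eps/\delta\ge\eps^{-\gamma}$ for small $\eps$.

\medskip\noindent\emph{Part (b).}
Take $k=\lceil\log_2(1/\eps)\rceil$ and $r=\frac12(2k)^{-L}$. Then $\|\Phib-\Pb\|\le2^{-k}\le\eps$ on $\mathcal B$. By \eqref{eq:near}, every $\xb_{\wb}\in\mathcal B$ belongs to
\[
Z=\{\xb\in\mathcal B:\|\Pb(\xb)\|^2\ge(1-3\eps)^2\},
\]
and on $Z$ we have $\|\Phib\|^2\ge1-8\eps$. On the other hand, if $\yb\in\Om$ and $\|\yb-\wb\|=s/4$, then \eqref{eq:sharp} gives, for small $\eps$,
\[
\|\yb\|^2=1-2(1-\wb^T\yb)+\|\yb-\wb\|^2\le1-\tfrac3{16}s^2<1-8\eps .
\]
So $\Phib(Z)$ avoids the sphere of radius $s/4$ about each $\wb\in V_j$. By \eqref{eq:near}, points $\xb_{\wb}$ for different vertices lie in different components of $Z$. Property~\ref{pr:semialg} gives
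\[
|V_j|\le\big((2k+2)(1+2r_*/r)\big)^N .
\]
Here $r_*=O(\log^2(1/\eps))$ by the assumption on $\delta$. For small $\eps$, the logarithm of the right side is at most $(L+4)N\log\log(1/\eps)$. By \eqref{eq:count}, the logarithm of the left side is at least $\frac{n-1}{5}\log(1/\eps)$. This proves (b).

\medskip\noindent\emph{Part (c).}
At any $\xb$, some coordinate satisfies $\Phi_i(\xb)\le1/(2n)\le1/4$. Since $\Phi_i\ge0$ everywhere and $\|D^2\Phi_i\|\le L$, we have $\|\nabla\Phi_i(\xb)\|^2\le2L\Phi_i(\xb)\le L/n$. Let $\gb$ be $-5\eps$ times the $i$th coordinate vector. Then $\gap(\Phib(\xb),\gb)=5\eps(\frac12-\Phi_i(\xb))>\eps$, so exactness forces
\[
\delta<5\eps\sqrt{L/n}+\|\nabla R(\xb)\| .
\]
Because $R$ is bounded below, the infimum of $\|\nabla R\|$ is zero, and (c) follows.
\end{proof}

\end{document}
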